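# The Inertial Safeguard Can Dictate the Convergence Rate of a Subgradient Projection Algorithm for Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** The inertial subgradient projection algorithm for pseudomonotone equilibrium problems uses the safeguard $\alpha_n\le\min\{\alpha,\mu_n/\|x^n-x^{n-1}\|^2\}$, with $\{\mu_n\}$ summable. We study its effect on the rate of convergence when $\mu_{n+1}/\mu_n\to1$. Under an error bound, the distance to the solution set is $O(\sqrt{\mu_n})$, and on affine feasible sets convergence is linear if $\alpha$ is below an explicit value $\alpha^*$. Now let $\alpha>\alpha^*$, with the largest admissible inertia and small step sizes. Consider a finite-dimensional Lipschitz problem with a unique nondegenerate solution, at which the linearization is invertible and nearly skew-symmetric. We prove that either the error is $O(((1+\alpha)/2)^n)$, or $\alpha_n$ settles at $\alpha^*$ and $\|x^n-x^{n-1}\|^2/\mu_n$ at $1/\alpha^*$, up to terms that are quadratic in the step size and independent of the dimension. The second alternative holds whenever the solution lies in the relative interior of the feasible set and the run starts at rest from another feasible point. The result covers matrix games with a unique, non-pure equilibrium and some strongly monotone linear problems.

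**Keywords:** *equilibrium problem, subgradient, projection, inertial technique, safeguard, convergence rate*

## 1. Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $H$, and let $f:H\times H\to\mathbb R$ vanish on the diagonal. We consider the equilibrium problem (EPs):

$$\text{find } x^*\in C \text{ such that } f(x^*,y)\ge0\quad\forall y\in C,$$

and write $S$ for its solution set. This model includes variational inequalities and Nash games (Blum & Oettli, 1994).

Van Thang (2023) solves pseudomonotone problems by a self-adaptive subgradient method of projection and contraction type (He, 1997; Cai et al., 2014). Each iteration starts from $w^n=x^n+\alpha_n(x^n-x^{n-1})$, where

$$0\le\alpha_n\le\bar\alpha_n:=\min\Big\{\alpha,\frac{\mu_n}{\|x^n-x^{n-1}\|^2}\Big\},\qquad\sum_n\mu_n<\infty. \tag{1}$$

Weak convergence then holds for every $\alpha<1$. The experiments in that paper vary two auxiliary sequences and find that they hardly affect the speed. They keep $\alpha=1/2$, the relaxation parameter $\gamma=1$ and $\mu_n=(n+1)^{-3/2}$ fixed. We ask what these fixed parameters do to the speed.

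The summability condition behind (1) is due to Alvarez and Attouch (2001), who also showed that it is unnecessary for nondecreasing inertia bounded by a constant below $1/3$. Attouch and Cabot (2020) found the corresponding bound for relaxed proximal steps, which is the number $\alpha^*$ below. Inertial projection and contraction methods were studied by Dong et al. (2018). Linear rates for inertial schemes are known under restrictions on the parameters (Maulén et al., 2024; Babu et al., 2026), and locally for convex minimization (Liang et al., 2017). Poon and Liang (2019) observed that inertia can fail on spiralling trajectories. We know of no result that identifies the rate when the safeguard remains active forever.

We show that $\sqrt{\mu_n}$ can be the exact rate, even for strongly monotone linear problems. Moreover, on the nearly skew-symmetric problems of Theorem 11, with small steps, the asymptotic step length is essentially independent of the data. For $\gamma=1$, $\alpha>1/3$ and $\alpha_n=\bar\alpha_n$, the law reads

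$$\alpha_n\approx\tfrac13,\qquad\|x^n-x^{n-1}\|^2\approx3\mu_n .$$

The safeguard acts as a feedback that holds the inertia at its stability limit. This resembles the self-stabilization of gradient descent studied by Damian et al. (2023), although the mechanism there is different.

Section 2 collects preliminaries. Section 3 recalls the algorithm and proves the upper bounds and the asymptotic law. Section 4 treats matrix games and a planar example that needs no small-step assumption.

## 2. Preliminaries

We write $\Pi_C$ for the metric projection, $N_C$ for the normal cone, $d_H$ for the Hausdorff distance, and $\partial_2f(x,x)$ for the subdifferential of $f(x,\cdot)$ at $x$. *Linear convergence* means an error $O(q^n)$ with $q<1$. The notation $a_n\asymp b_n$ means that $a_n/b_n$ eventually lies between two positive constants.

**Definition 1.** The bifunction $f$ is *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$.

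**Lemma 2** (Bauschke & Combettes, 2011). *The map $\Pi_C$ is nonexpansive. A point $z\in C$ equals $\Pi_C(x)$ if and only if $x-z\in N_C(z)$. Moreover, $\|\Pi_C(x)-z\|^2\le\|x-z\|^2-\|x-\Pi_C(x)\|^2$ for all $z\in C$.*

**Definition 3.** Let $F:\mathbb R^s\to\mathbb R^s$. A point $x^*\in C$ is *nondegenerate*, with subspace $V$, if $F(x^*)\in V^\perp$ and there is $r>0$ such that

$$x^*+h\in C\quad(h\in V,\ \|h\|\le r),\qquad -F(x^*)+h\in N_C(x^*)\quad(h\in V^\perp,\ \|h\|\le r).$$

We denote the orthogonal projector onto $V$ by $P$.

This covers solutions of a variational inequality that lie in the relative interior of $C$, and strictly complementary solutions on polyhedra.

**Lemma 4.** *If $x^*$ is nondegenerate, $\lambda>0$ and $\|h\|\le r\min\{1,\lambda\}$, then $\Pi_C(x^*-\lambda F(x^*)+h)=x^*+Ph$.*

*Proof.* We have $x^*+Ph\in C$. The vector $-\lambda F(x^*)+(I-P)h$ belongs to $N_C(x^*)\cap V^\perp$, hence to $N_C(x^*+Ph)$. Apply Lemma 2. ∎

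The next fact follows by iteration.

**Lemma 5.** *Let $0\le\vartheta<1$ and $\delta>0$. If $0\le e_{n+1}\le\vartheta e_n+\delta$ for large $n$, then $e_n\le2\delta/(1-\vartheta)$ for large $n$.*

For $\varrho>0$, the function $a\mapsto a(1+a)-\varrho(1-a)^2$ has derivative at least $1$ on $[0,1]$ and exactly one zero there. Given $\gamma\in(0,2)$, let

- $\alpha^*$ be this zero for $\varrho=\rho:=(2-\gamma)/\gamma$;
- $\alpha^\circ$ be this zero for $\varrho=1-\gamma/2$.

For $\gamma=1$ we get $\alpha^*=1/3$ and $\alpha^\circ=\sqrt5-2$.

## 3. Convergence rate of the inertial subgradient projection algorithm

Throughout this section we impose the assumptions of Van Thang (2023):

- **(M1)** $f$ is pseudomonotone on $H$, and each $f(\cdot,y)$ is sequentially weakly upper semicontinuous;
- **(M2)** $d_H(\partial_2f(x,x),\partial_2f(y,y))\le L\|x-y\|$ for $x\in H$, $y\in C$;
- **(M3)** $S\neq\emptyset$;
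- **(M4)** each $f(x,\cdot)$ is convex and subdifferentiable on $H$.

**Algorithm 1.** Choose $x^0,x^1\in H$, $\xi_1>0$, $L^*>L$, $\alpha,\nu\in(0,1)$ and $\gamma\in(0,2)$. Choose summable sequences $\mu_n>0$ and $\theta_n\ge0$, and a sequence $0\le\kappa_n\to0$ with $\gamma_n:=\gamma+\kappa_n<2$. Set $n=1$.

*Step 1.* Choose $\alpha_n$ according to (1), and set $w^n=x^n+\alpha_n(x^n-x^{n-1})$.

*Step 2.* Choose $U_{w^n}\in\partial_2f(w^n,w^n)$ and set $y^n=\Pi_C(w^n-\xi_nU_{w^n})$. If $y^n=w^n$, stop: $w^n\in S$.

*Step 3.* Choose $U_{y^n}\in\partial_2f(y^n,y^n)$ so that $\Delta^n:=U_{w^n}-U_{y^n}$ and $d^n:=w^n-y^n$ satisfy $\|\Delta^n\|\le L^*\|d^n\|$. Set

$$\Xi^n=d^n-\xi_n\Delta^n,\qquad\tau_n=\gamma_n\frac{\langle d^n,\Xi^n\rangle}{\|\Xi^n\|^2},\qquad x^{n+1}=\Pi_C(w^n-\tau_n\xi_nU_{y^n}).$$

*Step 4.* Set $\xi_{n+1}=\min\{\nu\|d^n\|/\|\Delta^n\|,\ \xi_n+\theta_n\}$, increase $n$ by one, and go to Step 1.

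We put $\tau_n=0$ if $\Xi^n=0$. In (1) and Step 4, a quotient with zero denominator is $+\infty$.

The printed step-size rule in Van Thang (2023) has $x^n-y^n$ in the numerator. We use $w^n-y^n$, as the proof there does, and we make the ranges of $\nu$ and $\gamma_n$ explicit.

Unless stated otherwise, we consider runs that do not stop. Put

$$v^n=x^n-x^{n-1},\qquad g^n=w^n-x^{n+1},\qquad k^n=\tau_n\Xi^n,$$

$$\underline\xi=\min\{\xi_1,\nu/L^*\},\qquad\bar\xi=\xi_1+\sum_n\theta_n .$$

The following estimates are essentially those of Van Thang (2023). We include a proof because we need a term that is discarded there.

**Lemma 6.**

*(a) $\underline\xi\le\xi_n\le\bar\xi$, and $\xi_n$ has a limit $\xi$.*

*(b) There is $c_1>0$ such that, for large $n$, we have $c_1\le\tau_n\le1/c_1$, $\|k^n\|\ge c_1\|d^n\|$, and*

$$\|x^{n+1}-\bar x\|^2\le\|w^n-\bar x\|^2-\|g^n-k^n\|^2-\frac{2-\gamma_n}{\gamma_n}\|k^n\|^2\qquad\forall\bar x\in S. \tag{2}$$

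*(c) $\{x^n\}$ is bounded, $\|w^n-x^n\|\le\sqrt{\mu_n}$, and $d^n\to0$.*

*Proof.* (a) The bounds follow by induction. The sequence $\xi_n-\sum_{j<n}\theta_j$ is nonincreasing and bounded below, so it converges.

(b) By (a) and Step 4, eventually $\xi_n\|\Delta^n\|\le\nu'\|d^n\|$, where $\nu'=(1+\nu)/2$. Thus

$$\langle d^n,\Xi^n\rangle\ge(1-\nu')\|d^n\|^2,\qquad(1-\nu')\|d^n\|\le\|\Xi^n\|\le2\|d^n\|.$$

These give the bounds on $\tau_n$ and $k^n$. By Lemma 2,

$$\|x^{n+1}-\bar x\|^2\le\|w^n-\bar x\|^2-\|g^n\|^2-2\tau_n\xi_n\langle U_{y^n},x^{n+1}-\bar x\rangle .$$

Pseudomonotonicity gives $\langle U_{y^n},\bar x-y^n\rangle\le f(y^n,\bar x)\le0$. Also $\Xi^n-\xi_nU_{y^n}\in N_C(y^n)$. Therefore

$$\tau_n\xi_n\langle U_{y^n},x^{n+1}-\bar x\rangle\ge\langle k^n,x^{n+1}-y^n\rangle=\|k^n\|^2/\gamma_n-\langle k^n,g^n\rangle,$$

and (2) follows.

(c) We have $\alpha_n^2\|v^n\|^2\le\mu_n$. With $\phi_n=\|x^n-\bar x\|^2$,

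$$\|w^n-\bar x\|^2=\phi_n+\alpha_n(\phi_n-\phi_{n-1})+\alpha_n(1+\alpha_n)\|v^n\|^2. \tag{3}$$

By (1)–(3), $[\phi_{n+1}-\phi_n]_+\le\alpha[\phi_n-\phi_{n-1}]_++2\mu_n$ for large $n$. These positive parts are therefore summable, and $\phi_n$ is bounded. Summing (2) now gives $\sum\|k^n\|^2<\infty$, so $d^n\to0$. ∎

Some of our results need a further assumption.

- **(M5)** $H=\mathbb R^s$, $\partial_2f(x,x)=\{F(x)\}$ with $F$ $L$-Lipschitz on $H$, and $S=\{x^*\}$ with $x^*$ nondegenerate.

**Lemma 7.** *Under (M5), $x^n\to x^*$. For large $n$, the points $x^n,w^n,y^n$ lie in $x^*+V$, and*

$$y^n=w^n-\xi_nPF(w^n),\qquad x^{n+1}=w^n-\tau_n\xi_nPF(y^n),\qquad g^n=Pk^n. \tag{4}$$

*Proof.* By Lemma 6, each cluster point $z$ satisfies $z=\Pi_C(z-\xi F(z))$, so $z=x^*$. Hence $x^n,w^n,y^n\to x^*$.

For large $n$, Lemma 4 applies to both projections. It puts $y^n$ and $x^{n+1}$ in $x^*+V$, and therefore also all subsequent extrapolated points after one more step. It then gives the first two identities. They imply $P\Xi^n=\xi_nPF(y^n)$, which gives the third. ∎

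We say that a run satisfies the *error bound* if, for some $\Lambda>0$,

$$\operatorname{dist}(w^n,S)\le\Lambda\|d^n\|\quad\text{for large }n. \tag{E}$$

This holds when $\partial_2f(x,x)=\{F(x)\}$ and either $F$ is Lipschitz and strongly monotone, or $F$ is affine and $C\subset\mathbb R^s$ is polyhedral. In both cases, $\operatorname{dist}(w,S)$ is at most a constant times $\|w-\Pi_C(w-F(w))\|$ whenever this residual is small (Robinson, 1981; Facchinei & Pang, 2003). At $w^n$ the residual is at most $\|d^n\|/\min\{1,\xi_n\}$, which tends to zero.

**Theorem 8.** *Suppose that a run satisfies (E).*

*(a) If $\mu_{n+1}/\mu_n\to1$, then $\operatorname{dist}(x^n,S)=O(\sqrt{\mu_n})$. If $\mu_n$ decays geometrically, so does $\operatorname{dist}(x^n,S)$.*

*(b) The sequence $\{x^n\}$ converges linearly to a solution if $\alpha<\alpha^\circ$. It also does so if $\alpha<\alpha^*$ and either $C$ is an affine subspace or (M5) holds.*

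*Proof.* Put $D_n=\operatorname{dist}(x^n,S)$. By (2) and (E), there is $q\in(0,1)$ such that, for large $n$,

$$D_{n+1}\le q\operatorname{dist}(w^n,S)\le q\big(D_n+\min\{\sqrt{\mu_n},\|v^n\|\}\big). \tag{5}$$

Part (a) follows by iteration; for its first assertion, apply Lemma 5 to $D_n/\sqrt{\mu_n}$.

For (b), minimizing over $k^n$ shows that the two subtracted terms in (2) total at least $(1-\gamma_n/2)\|g^n\|^2$. Under (M5) they eventually total at least $\frac{2-\gamma_n}{\gamma_n}\|g^n\|^2$, because $g^n=Pk^n$. The same holds for affine $C$, with $P$ the projector onto $C-C$, since $w^n\in C$ for $n\ge3$. In every case there is $\varrho>0$ such that

$$\delta:=\varrho(1-\alpha)^2-\alpha(1+\alpha)>0,\qquad\phi_{n+1}\le\|w^n-\bar x\|^2-\varrho\|g^n\|^2$$

for large $n$ and all $\bar x\in S$.

Young's inequality and $\alpha_n\le\alpha$ give

$$\|g^n\|^2=\|v^{n+1}-\alpha_nv^n\|^2\ge(1-\alpha)\big(\|v^{n+1}\|^2-\alpha_n\|v^n\|^2\big).$$

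Set $m=1+\alpha+\varrho(1-\alpha)$ and $h_n=[\phi_n-\phi_{n-1}+m\|v^n\|^2]_+$. Using (3), we obtain

$$h_{n+1}\le\alpha h_n+(1+\alpha)\|v^{n+1}\|^2 .$$

For large $N$ and any $N'>N$, with sums over $N<n\le N'$, it follows that

$$(1-\alpha)\sum h_n\le\alpha h_N+(1+\alpha)\sum\|v^n\|^2 .$$

The definition of $h_n$ also gives $m\sum\|v^n\|^2\le\phi_N+\sum h_n$. Since $(1-\alpha)m-(1+\alpha)=\delta$, the tail $T_N=\sum_{n>N}\|v^n\|^2$ satisfies

$$\delta T_N\le(1-\alpha)\phi_N+\alpha h_N\le\phi_N+m\|v^N\|^2 .$$

Taking the infimum over $\bar x\in S$ replaces $\phi_N$ by $D_N^2$. By (5) and $D_{N-1}\le D_N+\|v^N\|$,

$$(1-q)D_N\le\|v^N\|+\|v^{N-1}\|.$$

Hence $T_N\le c_2(T_{N-2}-T_N)$ for a constant $c_2$. Thus $T_N$, $\|v^N\|$ and $D_N$ decay geometrically. The iterates converge linearly, and their limit lies in $S$, which is closed by (M1). ∎

In case (b), if $\mu_{n+1}/\mu_n\to1$, then $\bar\alpha_n=\alpha$ for large $n$, so the safeguard is eventually idle. We now turn to $\alpha>\alpha^*$ and add the following assumption to (M5).

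- **(M6)** $V\ne\{0\}$, and there is an invertible skew-symmetric map $A:V\to V$ with $\|A\|\le L$ and

$$\limsup_{h\to0,\ h\in V}\frac{\|PF(x^*+h)-Ah\|}{\|h\|}\le\underline\xi^{\,3}\,\|A^{-1}\|^{-4}.$$

The upper limit is zero if $A$ is the derivative of $PF$ along $V$. The positive tolerance admits strongly monotone perturbations.

In the next two lemmas and in the proof of Theorem 11, we translate so that $x^*=0$ and put

$$\varepsilon=L\bar\xi,\qquad c=\frac{1-\alpha}4,\qquad B=\xi A,\qquad t=\|B^{-1}\|^{-1}.$$

The eigenvalues of $B$ have the form $i\omega$ with $t\le|\omega|\le\varepsilon$. We write $O_*(\cdot)$ for bounds whose constants depend **only on $\alpha$ and $\gamma$**. The meaning of "large $n$" may depend on the problem and the run.

**Lemma 9.** *Assume (M5) and $\varepsilon\le c^2/16$. Then $\gamma/2\le\tau_n\le3$. Moreover, either $\|x^n\|=O(((1+\alpha)/2)^n)$, or for large $n$,*

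$$x^n\ne0,\qquad\|v^n\|\le c\|x^n\|,\qquad\|x^{n+1}\|\ge(1-c)\|x^n\|. \tag{6}$$

*If $0$ lies in the relative interior of $C$ and $x^0=x^1\in C\setminus\{0\}$, then the run does not stop and (6) holds for all $n\ge1$.*

*Proof.* The definition of $\Xi^n$ gives

$$\frac{\tau_n}{\gamma_n}-1=\frac{\xi_n\langle\Delta^n,\Xi^n\rangle}{\|\Xi^n\|^2}. \tag{7}$$

The right side has modulus at most $\varepsilon/(1-\varepsilon)\le1/2$, which proves the bounds on $\tau_n$. By (4) and $PF(0)=0$, for large $n$ we have $\|y^n\|\le(1+\varepsilon)\|w^n\|$ and

$$\|v^{n+1}\|\le\alpha\|v^n\|+4\varepsilon\|w^n\|. \tag{8}$$

Suppose that $\|v^n\|\le c\|x^n\|$ at one such index. Then $x^n\ne0$, since otherwise $w^n=0$ and the run would stop. As $\alpha=1-4c$,

$$\|v^{n+1}\|\le(\alpha c+8\varepsilon)\|x^n\|\le\frac c{1+c}\|x^n\|.$$

Thus $\|x^{n+1}\|\ge\|x^n\|/(1+c)$ and $\|v^{n+1}\|\le c\|x^{n+1}\|$. Induction gives (6).

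Otherwise $\|x^n\|<\|v^n\|/c$ for all large $n$. Then (8) gives $\|v^{n+1}\|\le(\alpha+c/2)\|v^n\|$, and the first alternative follows.

Finally, let $0$ lie in the relative interior of $C$. Then $F(0)\perp C$, so $F$ may be replaced by $F-F(0)$ inside both projections. Since $x^n\in C$, nonexpansiveness gives $\|y^n\|\le(1+\varepsilon)\|w^n\|$ and (8) at every step. The induction starts from $v^1=0$. It also gives $w^n\neq0$, so the run cannot stop. ∎

The next lemma describes the motion by two scalar sequences. It uses the classical Riccati substitution for a two-step recurrence, with the operator $B$ as variable.

**Lemma 10.** *Assume (M5), (M6), $\varepsilon\le c^2/16$ and (6). There are real numbers $\sigma_n,\beta_n=O_*(1)$ such that, for large $n$, we have $\sigma_n\ge\gamma/2$, $\tau_n=\gamma+O_*(\varepsilon^2)$, and*

$$\sigma_{n+1}=\tau_n+\alpha_n\sigma_n,\qquad\beta_{n+1}=\alpha_n\beta_n+\tau_n(1+\alpha_n\sigma_n)-\sigma_{n+1}^2, \tag{9}$$

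$$\|v^n\|^2=\big(\sigma_n^2+O_*(\varepsilon^2)\big)\|Bx^n\|^2, \tag{10}$$

$$\|Bx^{n+1}\|^2=\|Bx^n\|^2-\big(\sigma_{n+1}^2+2\beta_{n+1}+O_*(\varepsilon^2)\big)\|B^2x^n\|^2. \tag{11}$$

*Proof.* **Linearization.** By (M6) and $\xi_n\to\xi\ge\underline\xi$, for large $n$,

$$\|\xi_nPF(h)-Bh\|\le2t^4\|h\|\qquad(h=w^n,y^n).$$

Hence (4) gives $\|d^n\|\ge t\|w^n\|/2$ and

$$x^{n+1}=\big(I-\tau_n(B-B^2)\big)w^n+e^n,\qquad\|e^n\|=O_*(t^4\|x^n\|). \tag{12}$$

Also $\xi_nP\Delta^n=Bd^n+O_*(t^4\|w^n\|)$. Since $d^n\in V$ and $\langle Bd^n,d^n\rangle=0$,

$$\xi_n\langle\Delta^n,\Xi^n\rangle=\xi_n\langle\Delta^n,d^n\rangle-\xi_n^2\|\Delta^n\|^2=O_*(\varepsilon^2\|d^n\|^2).$$

By (7) and $\kappa_n\to0$, eventually $\tau_n=\gamma+O_*(\varepsilon^2)$.

**Reduction to one step.** Fix $N$ so large that (4), (6) and (12) hold for $n\ge N$. Using the actual numbers $\alpha_n,\tau_n$ of the run, define rational functions with real coefficients by

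$$p_N=0,\qquad u_n(b)=\big(1-\tau_n(b-b^2)\big)\big(1+\alpha_np_n(b)\big),\qquad p_{n+1}=1-1/u_n .$$

On the complex disc $|b|\le c^2/8$, the bound $|p_n|\le c$ implies

$$|u_n-1|\le\alpha c+8|b|\le\frac c{1+c},$$

and hence $|p_{n+1}|\le c$. All these functions are therefore holomorphic and uniformly bounded on the disc. Since $B$ is normal, $\|p_n(B)\|\le c$ and $\|u_n(B)^{-1}\|\le1+c$.

Put $r^n=v^n-p_n(B)x^n$. Substitution in (12) gives

$$r^{n+1}=u_n(B)^{-1}x^{n+1}-x^n=\alpha_n\big(I+\alpha_np_n(B)\big)^{-1}r^n+u_n(B)^{-1}e^n .$$

By (6),

$$\frac{\|r^{n+1}\|}{\|x^{n+1}\|}\le\frac{\alpha}{(1-c)^2}\,\frac{\|r^n\|}{\|x^n\|}+O_*(t^4).$$

Here $\alpha/(1-c)^2\le(1-4c)/(1-2c)<1$. Lemma 5 shows that, for large $n$,

$$v^n=p_n(B)x^n+O_*(t^4\|x^n\|),\qquad x^{n+1}=u_n(B)x^n+O_*(t^4\|x^n\|). \tag{13}$$

**Expansion.** By Cauchy's estimates, uniformly in $n$ and $|b|\le c^2/16$,

$$p_n(b)=-\sigma_nb+\beta_nb^2+O_*(|b|^3),$$

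with $\sigma_n,\beta_n=O_*(1)$. Since $u_n=1/(1-p_{n+1})$,

$$u_n(b)=1-\sigma_{n+1}b+(\beta_{n+1}+\sigma_{n+1}^2)b^2+O_*(|b|^3).$$

Comparing this with the definition of $u_n$ gives (9). In particular, $\sigma_n\ge\gamma/2$ for $n>N$.

The functions $p_n(b)p_n(-b)$ and $u_n(b)u_n(-b)$ are even and uniformly bounded on the larger disc. Hence, for real $|\omega|\le\varepsilon$,

$$|p_n(i\omega)|^2=\sigma_n^2\omega^2+O_*(\omega^4),$$

$$|u_n(i\omega)|^2=1-(\sigma_{n+1}^2+2\beta_{n+1})\omega^2+O_*(\omega^4).$$

The spectral theorem now gives (10) and (11), provided the errors in (13) can be absorbed. For (10), use $t^4\|x^n\|\le t^3\|Bx^n\|$. In (11), the error contributes

$$O_*\big(\varepsilon t^4\|x^n\|\|Bx^n\|\big)=O_*\big(\varepsilon t\|B^2x^n\|^2\big),$$

and $t\le\varepsilon$. ∎

**Theorem 11.** *Let $\gamma\in(0,2)$ and $\alpha^*<\alpha<1$. There are $\varepsilon_0,K>0$, depending only on $\alpha$ and $\gamma$, with the following property. Assume (M1)–(M6), $\alpha_n=\bar\alpha_n$, $\mu_{n+1}/\mu_n\to1$ and $\varepsilon=L\bar\xi\le\varepsilon_0$. Then every run that does not stop satisfies one of these alternatives.*

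*(a) $\|x^n-x^*\|=O(((1+\alpha)/2)^n)$.*

*(b) $\|x^n-x^*\|\asymp\sqrt{\mu_n}$ and, for all large $n$,*

$$|\alpha_n-\alpha^*|\le K\varepsilon^2,\qquad\left|\frac{\|x^n-x^{n-1}\|^2}{\mu_n}-\frac1{\alpha^*}\right|\le K\varepsilon^2,$$

$$\left|\frac{\xi^2\|A(x^n-x^*)\|^2}{\mu_n}-\frac{(1-\alpha^*)^2}{\gamma^2\alpha^*}\right|\le K\varepsilon^2 .$$

*If $x^*$ lies in the relative interior of $C$ and $x^0=x^1\in C\setminus\{x^*\}$, then the run does not stop and (b) holds.*

*Proof.* By Lemma 9, it suffices to derive (b) from (6). We take $\varepsilon_0\le c^2/16$ and decrease it finitely many times, according to $\alpha$ and $\gamma$ only. All estimates below hold for large $n$.

**The amplitude changes slowly.** Put

$$R_n=\frac{\|Bx^n\|^2}{\mu_n},\qquad\omega_n^2=\frac{\|B^2x^n\|^2}{\|Bx^n\|^2}\in[t^2,\varepsilon^2].$$

Eventually $|\mu_n/\mu_{n+1}-1|\le\varepsilon^2t^2$. Thus (11) gives

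$$\frac{R_{n+1}}{R_n}=1-\big(\sigma_{n+1}^2+2\beta_{n+1}+O_*(\varepsilon^2)\big)\omega_n^2. \tag{14}$$

In particular, $\log R_{n+1}-\log R_n=O_*(\varepsilon^2)$.

The function $r\mapsto\min\{\alpha,e^{-r}\}$ is $1$-Lipschitz. By (1), (10) and $\sigma_n\ge\gamma/2$,

$$\alpha_n=\min\Big\{\alpha,\frac1{R_n\sigma_n^2}\Big\}+O_*(\varepsilon^2). \tag{15}$$

**The inertia follows the amplitude.** For $R>0$, define

$$\Phi_R(\sigma)=\gamma+\min\{\alpha\sigma,\,1/(R\sigma)\},\qquad\sigma>0.$$

This map is $\alpha$-Lipschitz, because $1/(R\sigma^2)\le\alpha$ wherever the second branch is selected. Its fixed point is $\bar\sigma(a(R))$, where

$$\bar\sigma(a)=\frac\gamma{1-a},\qquad a(R)=\min\{\alpha,a_0(R)\},$$

and $a_0(R)\in(0,1)$ solves $\gamma^2Ra_0=(1-a_0)^2$. The function $a_0$ decreases from $1$ to $0$, and

$$\frac{da_0}{d\log R}=-\frac{a_0(1-a_0)}{1+a_0}\in[-1,0].$$

Thus $a_n:=a(R_n)$ satisfies $a_{n+1}-a_n=O_*(\varepsilon^2)$.

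By (9) and (15), $\sigma_{n+1}=\Phi_{R_n}(\sigma_n)+O_*(\varepsilon^2)$. Hence

$$|\sigma_{n+1}-\bar\sigma(a_{n+1})|\le\alpha|\sigma_n-\bar\sigma(a_n)|+O_*(\varepsilon^2).$$

Lemma 5 and (15) yield

$$\sigma_n=\bar\sigma(a_n)+O_*(\varepsilon^2),\qquad\alpha_n=a_n+O_*(\varepsilon^2). \tag{16}$$

Next define a smooth function on $[0,\alpha]$ by

$$\bar\beta(a)=\frac{\gamma(1+a\bar\sigma(a))-\bar\sigma(a)^2}{1-a}.$$

By (9) and (16),

$$\beta_{n+1}-\bar\beta(a_{n+1})=a_n\big(\beta_n-\bar\beta(a_n)\big)+O_*(\varepsilon^2).$$

Lemma 5 gives $\beta_n=\bar\beta(a_n)+O_*(\varepsilon^2)$. Consequently, (14) becomes

$$\frac{R_{n+1}}{R_n}=1+\big(G(a_n)+O_*(\varepsilon^2)\big)\omega_n^2, \tag{17}$$

where

$$G(a)=-\bar\sigma(a)^2-2\bar\beta(a)=\frac{\gamma^2}{(1-a)^3}\Big[a(1+a)-\rho(1-a)^2\Big].$$

**The feedback traps the inertia.** The number $G(a)$ has the sign of $a-\alpha^*$, and $|G(a)|\ge\gamma^2|a-\alpha^*|$. By (17), there is $K_1=K_1(\alpha,\gamma)$ such that the interval $J=[\alpha^*-K_1\varepsilon^2,\alpha^*+K_1\varepsilon^2]$ has the following properties:

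- if $a_n$ is above $J$, then $R_{n+1}\ge(1+\varepsilon^2t^2)R_n$;
- if $a_n$ is below $J$, then $R_{n+1}\le(1-\varepsilon^2t^2)R_n$.

Choose $\varepsilon_0$ so that $J\subset(0,\alpha)$. The function $a(R)$ is nonincreasing, equals $\alpha$ for small $R$, and tends to $0$ as $R\to\infty$. Therefore $a_n$ cannot stay above $J$ forever or below $J$ forever, and from outside $J$ it never moves in the direction away from $J$.

Its increments are at most $K_2\varepsilon^2$ in modulus, with $K_2=K_2(\alpha,\gamma)$. It follows that $a_n$ enters the $K_2\varepsilon^2$-neighbourhood of $J$ and remains there. By (16), both $a_n$ and $\alpha_n$ equal $\alpha^*+O_*(\varepsilon^2)$.

After a final decrease of $\varepsilon_0$, both numbers lie in $[\alpha^*/2,\alpha)$. Hence

$$\frac{\|v^n\|^2}{\mu_n}=\frac1{\alpha_n},\qquad R_n=\frac{(1-a_n)^2}{\gamma^2a_n}.$$

This proves the three estimates in (b). Since $A$ is invertible, it also gives $\|x^n\|\asymp\sqrt{\mu_n}$. ∎

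The small-step assumption can always be met by scaling the problem. This gives a sharp threshold for any fixed choice of the remaining parameters.

**Corollary 12.** *Fix the parameters of Algorithm 1, with $\alpha_n=\bar\alpha_n$ and $\mu_{n+1}/\mu_n\to1$. Consider the problems with $C=\mathbb R^s$ and $f(x,y)=\langle F(x),y-x\rangle$, where $F$ is linear and strongly monotone with $\|F\|<L^*$.*

*(a) If $\alpha<\alpha^*$, every run stops or converges linearly.*

*(b) If $\alpha>\alpha^*$, every run stops or has error $O(\sqrt{\mu_n})$. There is such a problem in $\mathbb R^2$ for which $\|x^n\|\asymp\sqrt{\mu_n}$ whenever $x^0=x^1\ne0$.*

*Proof.* The upper bounds follow from Theorem 8. For the last assertion, take

$$F(x)=\omega(-x_2,x_1)+\eta x,\qquad0<\eta\le\underline\xi^{\,3}\omega^4,$$

with $\omega>0$ so small that $L:=\omega+\eta<\min\{L^*,\varepsilon_0/\bar\xi\}$. Then (M1)–(M6) hold with $V=\mathbb R^2$ and $Ax=\omega(-x_2,x_1)$, so Theorem 11 applies. ∎

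## 4. Examples

**Example 1 (matrix games).** Let $C$ be a product of two probability simplices. For a payoff matrix $Q$, put

$$F(u,z)=(Qz,-Q^\top u),\qquad f(x,y)=\langle F(x),y-x\rangle,\qquad L=\|Q\|.$$

Suppose that the equilibrium $x^*$ is unique and not pure. Conditions (M1)–(M4) are immediate.

Every matrix game has an equilibrium at which each unused pure strategy is strictly worse than the used ones (Goldman & Tucker, 1956). Thus $x^*$ is nondegenerate, and $V\ne\{0\}$ is the direction space of the smallest face of $C$ containing it.

The map $A=PF|_V$ is skew-symmetric, and $PF(x^*+h)=Ah$ for $h\in V$. If $Ah=0$, then $F(h)\in V^\perp$. For small $\lambda$, nondegeneracy then gives $x^*+\lambda h\in C$ and $-F(x^*+\lambda h)\in N_C(x^*+\lambda h)$. Uniqueness forces $h=0$. Hence (M5) and (M6) hold.

By Theorem 8, convergence is linear for $\alpha<\alpha^*$. For $\alpha>\alpha^*$, the dichotomy of Theorem 11 holds under its assumptions on the parameters. If the equilibrium is completely mixed, as in rock–paper–scissors, every start $x^0=x^1\in C\setminus\{x^*\}$ leads to alternative (b). The late step lengths are then close to $\sqrt{\mu_n/\alpha^*}$ whatever the payoffs, so a stopping test based on $\|x^n-x^{n-1}\|$ essentially measures the chosen sequence $\mu_n$.

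**Example 2 (steps that are not small).** Identify $H=C=\mathbb R^2$ with $\mathbb C$, and let $f(x,y)=\langle ix,y-x\rangle$. Then $L=1$ and $S=\{0\}$.

**Proposition 13.** *In Example 2, let $\gamma=1$, $\xi_1\le1$, $\alpha_n=\bar\alpha_n$, $\mu_{n+1}/\mu_n\to1$ and $x^0=x^1\ne0$. If the limiting step size satisfies*

$$\xi^2<(1+\alpha)(3\alpha-1),$$

*then $|x^n|\asymp\sqrt{\mu_n}$.*

*Proof.* Since $|d^n|=\xi_n|w^n|$, Theorem 8 gives the upper bound. Direct calculation gives $\xi_n\le1$, $\tau_n=\gamma_n/(1+\xi_n^2)$ and

$$x^{n+1}=m_nw^n,\qquad m_n=\frac{1-i\kappa_n\xi_n}{1+i\xi_n}.$$

The number $1/m_n$ has real part in $[0,1]$, nonnegative imaginary part, and modulus in $[1,\sqrt2]$.

Put $z_n=v^n/x^n$ and

$$\Omega=\{z:\operatorname{Re}z\ge0,\ \operatorname{Im}z\le0,\ |z|\le3\}.$$

Then $z_1=0$ and

$$x^{n+1}=m_n(1+\alpha_nz_n)x^n,\qquad z_{n+1}=1-\frac1{m_n(1+\alpha_nz_n)}.$$

If $z_n\in\Omega$, then $1/(1+\alpha_nz_n)$ lies in the first quadrant and has modulus at most $1$. Its product with $1/m_n$ has real part at most $1$, nonnegative imaginary part, and modulus at most $\sqrt2$. Hence $z_n\in\Omega$ for all $n$, and

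$$2^{-1/2}|x^n|\le|x^{n+1}|\le4|x^n|.$$

In particular, the run does not stop.

Consider the limiting recurrence with full inertia,

$$(1+i\xi)X_{l+1}=(1+\alpha)X_l-\alpha X_{l-1},\qquad X_0=1,\quad X_{-1}=1-z,\quad z\in\Omega.$$

Its characteristic roots satisfy the Schur–Cohn identity

$$(1-|\lambda_1|^2)(1-|\lambda_2|^2)\,|1-\lambda_1\bar\lambda_2|^2=\frac{\xi^2\big[\xi^2-(1+\alpha)(3\alpha-1)\big]}{(1+\xi^2)^2}<0 .$$

We may therefore assume $|\lambda_1|>1>|\lambda_2|$.

The coefficient of $\lambda_1^l$ in $X_l$ cannot vanish for $z\in\Omega$. If it did, we would have $|\lambda_2|=|X_1|\ge|1+i\xi|^{-1}$, whereas $|\lambda_1\lambda_2|=\alpha|1+i\xi|^{-1}$. By compactness, there is $j\ge1$ such that $|X_j|\ge3$ for all $z\in\Omega$.

Let $Z_n=|x^n|/\sqrt{\mu_n}$ and $c_0=4^{-j-1}$, and take $n$ large. If $Z_n\le c_0$, then $|v^{n+l}|\le\sqrt{\mu_{n+l}}$ for $0\le l<j$, so these $j$ steps use the full inertia $\alpha$. Since $m_n\to1/(1+i\xi)$, we obtain $Z_{n+j}\ge2Z_n$. In all cases $Z_{n+1}\ge Z_n/2$. Thus

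$$Z_{n+j}\ge\min\{2Z_n,\,2^{-j}c_0\},$$

and $\liminf Z_n\ge2^{-j}c_0>0$. ∎

Take the parameters of Test 1 in Van Thang (2023): first step size $1/2$, $\gamma=1$, $\alpha=1/2$, and

$$\kappa_n=\frac1{n+1},\qquad\theta_n=(2n+1)^{-2.2},\qquad\mu_n=(n+1)^{-3/2}.$$

For every $\nu\in(0,1)$ we have $\xi\le\frac12+\sum_{n\ge1}(2n+1)^{-2}<0.74$, so $\xi^2<3/4$. With $\alpha_n=\bar\alpha_n$, the error in Example 2 is therefore of exact order $n^{-3/4}$. With $\alpha_n=0$ it decreases geometrically, with limiting ratio $(1+\xi^2)^{-1/2}$.

When $\kappa_n=0$, the iteration in Example 2 is the inertial proximal method of Alvarez and Attouch (2001). Proposition 13 thus gives the exact rate of that method on this problem as well.

## 5. Conclusions

A slowly varying safeguard sequence can determine the speed of the inertial subgradient projection algorithm. For unconstrained strongly monotone linear problems, with the largest admissible inertia, the worst-case rate changes at $\alpha^*$ from linear to exactly $\sqrt{\mu_n}$. On the problems of Theorem 11, the algorithm tunes its own inertia to this critical value, up to an error quadratic in the step size. Under an error bound, geometric decay of the distance to the solution set is restored by choosing $\alpha<\alpha^\circ$ or a geometrically decaying $\mu_n$.

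We have not treated the borderline case $\alpha=\alpha^*$, or decided whether linear convergence extends from $\alpha<\alpha^\circ$ to $\alpha<\alpha^*$ under degenerate constraints. For solutions on the relative boundary of $C$, we have not proved that alternative (a) of Theorem 11 is rare.
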